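\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\bI{\mathbb{I}}
\def\bH{\mathbb{H}}
\def\mA{\mathcal{A}}
\def\CM{\mathcal{M}}
\def\CG{\mathcal{G}}
\def\CC{\mathcal{C}}
\def\CT{\mathcal{T}}
\def\s{\mathbf{s}}
\def\FDP{\mathrm{FDP}}
\def\FDR{\mathrm{FDR}}
\def\TDP{\mathrm{TDP}}

\title{Support Recovery for Spatially Indexed Functional Data\\ Below the Single-Site Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a spatial field of curves changes in mean, one wants to list the affected sites with few false entries. For $n$ replicates at $p$ sites, Song, Liang and Zou (2025) proved that a kernel-aggregated mirror procedure controls the false discovery rate asymptotically and recovers the sites whose squared shift is of larger order than $(\log p)/n$. We give a procedure that strengthens both conclusions. It controls the false discovery proportion in finite samples, assuming only that the error fields are independent and identically distributed over time. With bounded second moments, it recovers the same sites for $\log p=o(n)$, in place of $\log p=o(n^{1/4})$. It also recovers clustered shifts that are invisible at every single site. If the support has $s$ sites and can be smoothed over $k$ neighbors, the squared shift required under weak spatial dependence is of order $n^{-1}\{k^{-1}\log(ep/s)+s^{-1/2}\}$. We prove that this rate is minimax among procedures valid for every support, and that the earlier procedure does not attain it. Adapting to unknown $s$, $k$ and change time costs a squared iterated logarithm in the second term.
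\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation and Background}
A monitoring network often produces one curve per station per year. After a structural break has been found in such a record, the next question is where it took place. Let $X_{ij}$ be the curve observed in period $i$ at site $\s_j$, and consider the model
\begin{equation}\label{model}
X_{ij}=\mu_j+\Delta_j\,\bI(i>\tau^*)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p.
\end{equation}
The baselines $\mu_j$, the shifts $\Delta_j$ and the change-point $\tau^*$ are unknown. The aim is to recover the support $\mA=\{j:\Delta_j\neq0\}$ while controlling the false discovery rate \citep[FDR;][]{BH}.

\citet{SLZ}, abbreviated SLZ below, proposed functional symmetrized data aggregation (fSDA) for this task. It multiplies a CUSUM statistic from one half of the sample by a spatially smoothed CUSUM statistic from the other half. The products are thresholded by the mirror rule of \citet{BC} and \citet{Du}. Theorem 4.1 of SLZ bounds the false discovery proportion by $\alpha+o_p(1)$. Their Corollary 4.1 adds that fSDA recovers the sites whose shift, measured on the leading principal components, has squared size of larger order than $(\log p)/n$. These results assume weak separability, eigen-gaps, sub-Gaussian scores, $\log p=o(n^{1/4})$, a diverging number of strong signals, limited spatial correlation, and a bound on the variation of the shift within a bandwidth.

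\subsection{Challenges and Connections to Existing Works}
The first challenge is to obtain a gain in rate from spatial pooling. The level $(\log p)/n$ is what a Bonferroni correction needs without any smoothing. Recent work has strengthened the error guarantees for attributing a change. \citet{Ouerfelli} treat prespecified blocks of coordinates. \citet{Peng} obtain finite-sample FDR control for arbitrarily dependent scalar coordinates, by combining rank tests with corrections such as that of \citet{BY}. \citet{BD} give nonasymptotic family-wise error bounds for functional coordinates and allow serial dependence. The last two methods score each site from its own data, so a site must carry visible evidence by itself.

The second challenge is that pooled evidence concerns a region, whereas the FDR counts sites. A large regional average can come from a small shift at every site or from a larger shift at a few sites. Methods for clustered signals \citep{CW15,CW22} are analyzed under a model in which the signals do form clusters. Weighting methods \citep{LAWS} use the neighbors to reweight sitewise $p$-values. We ask for a procedure that is valid for every support and that finds much weaker shifts when they happen to be clustered.

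The closest result in this direction is due to \citet{Brennan}. For a scalar Gaussian mixture with known variance, they show that estimating the proportion of non-null means of small size $a$ takes of order $a^{-4}$ observations; see also \citet{CV}. Their procedure counts the non-null hypotheses and does not select them. Our lower bound uses their device of making the signals rarer and larger while keeping the average fixed. Our upper bound estimates the loss of a pilot estimator on held-out data, an idea from the theory of honest confidence balls \citep{Li,RV}.

The third challenge is calibration. The variance of such a loss estimate depends on the whole spatial covariance, which is unknown and may not exist. We take an extreme value over independent batches, in the spirit of \citet{HulC}, and bound its error probability by a combinatorial argument. Making the resulting bounds simultaneous over a family of candidate sets follows \citet{BNR}.

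\subsection{Our Contributions}
We propose a procedure called functional quadratic certification (fQC) and prove the following.
\begin{itemize}
\item Its false discovery proportion exceeds $\alpha$ with probability at most a prescribed $\gamma$, for all $n$, $p$, $\tau^*$ and all shifts. Among the assumptions of SLZ, only the i.i.d.\ assumption on the error fields is kept (Theorem \ref{thm:valid}).
\item With bounded second moments and $\log p=o(n)$, it recovers every site covered by the recovery result of SLZ, under arbitrary spatial dependence (Corollary \ref{cor:slz}).
\item It recovers a clustered support of size $s$ once the sitewise signal-to-noise ratio exceeds a multiple of $k^{-1}\log(ep/s)+s^{-1/2}$, where $k$ is the number of pooled neighbors (Theorem \ref{thm:power}). For a single cluster with $s\ge\log^2p$, the requirement falls from $\log p$ to $s^{-1/2}$. The fully adaptive version has an extra factor $\{\log\log(np)\}^2$ in the second term.
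\item This rate is minimax on a lattice (Theorems \ref{thm:fourth} and \ref{thm:minimax}). A new procedure is needed to attain it, because fSDA and sitewise step-up rules lose all power when the sitewise ratio tends to zero (Theorem \ref{thm:fail}).
\end{itemize}
Finite-sample validity alone is already available from sitewise tests. To our knowledge, what is new is its combination with recovery below the single-site noise level, together with the matching lower bound.

\subsection{Organization}
Section \ref{sec:model} gives the assumptions and the contrasts used throughout. Section \ref{sec:proc} describes the procedure and its guarantees. Section \ref{sec:lower} contains the lower bounds. All proofs are in the Appendix.

\subsection{Notations}
Curves belong to $\bH=L^2(\CT)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\bH$ or of a Euclidean space, and $|\CM|$ for the size of a set. A random element $x$ is symmetric if $x$ and $-x$ have the same law. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

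\section{The change-point model and reflected contrasts}\label{sec:model}
In \eqref{model}, let $n\ge4$ and $1\le\tau^*<n$, and let $n_*=\min(\tau^*,n-\tau^*)$ be the length of the shorter segment. We write $X_i$, $\varepsilon_i$ and $\Delta$ for the corresponding elements of $\bH^p$. The false and true discovery proportions of a selected set $\CM$ are
\[
\FDP=\frac{|\CM\setminus\mA|}{|\CM|\vee1},\qquad \TDP=\frac{|\CM\cap\mA|}{|\mA|\vee1},
\]
and $\FDR=\E(\FDP)$.

\subsection{Error structure}
\begin{assump}[Replicates]\label{as:iid}
The fields $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d.\ random elements of $\bH^p$.
\end{assump}
\begin{assump}[Moments]\label{as:mom}
For each $j$, $\E\|\varepsilon_{1j}\|^2<\infty$ and $\E\varepsilon_{1j}=0$.
\end{assump}

Assumption \ref{as:mom} is used only for power. Under it, put $v^2=\max_j\E\|\varepsilon_{1j}\|^2$. Define the \emph{noise level} $\sigma$ as the smallest number such that
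\begin{equation}\label{sigma}
\E\Big\|\sum_jw_j\varepsilon_{1j}\Big\|^2\le\sigma^2\sum_jw_j^2,\qquad
\E\Big(\sum_j\langle g_j,\varepsilon_{1j}\rangle\Big)^2\le\sigma^2\sum_j\|g_j\|^2
\end{equation}
for all $w\in\mathbb R^p$ and $g\in\bH^p$. We always have $v^2\le\sigma^2\le pv^2$. If each site is correlated with at most $l$ sites, itself included, then $\sigma^2\le lv^2$. Under weak separability, $\sigma^2\le\sum_{r\ge1}\lambda_{\max}(\Sigma_r)$, where $\Sigma_r$ is the spatial covariance matrix of the $r$th score. The procedure uses neither $v$ nor $\sigma$, and both may depend on $p$.

\subsection{Reflected differences and block means}
We pair the observations from the two ends of the record, setting $D_i=X_{n+1-i}-X_i$ for $i\le n/2$. The noise in $D_i$ is symmetric, and its signal is $\Delta\,\bI(i\le n_*)$. With $m=\lfloor n/4\rfloor$, split these differences into an odd and an even half,
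\[
D_i^O=D_{2i-1},\qquad D_i^E=D_{2i},\qquad i=1,\dots,m.
\]
For a window $L\le m$ and a number of blocks $K\le L$, put $N=\lfloor L/K\rfloor$ and form the interleaved block means
\begin{equation}\label{blocks}
Z_u^O(L,K)=\frac1N\sum_{i=0}^{N-1}D^O_{u+iK},\qquad u=1,\dots,K.
\end{equation}
Define $Z_u^E(L,K)$ in the same way. Their components at site $j$ are written $Z_{uj}^O$ and $Z_{uj}^E$. We search over the windows $L_l=\lfloor m/2^l\rfloor$, $l\ge0$, so $\tau^*$ never has to be estimated.

\subsection{Spatial smoothing}
For a bandwidth $h$, let $w_{jj'}$ be the Nadaraya--Watson weight that site $j$ gives to site $j'$. The sites are fixed and may be irregular. The value $h=0$ stands for no smoothing. Define
\[
\widetilde\Delta_j=\sum_{j'}w_{jj'}\Delta_{j'},\qquad
k_h=\Big(\max_j\sum_{j'}w_{jj'}^2\Big)^{-1},\qquad
B_h=\sum_j\|\widetilde\Delta_j-\Delta_j\|^2.
\]
Thus $k_h$ is the effective number of neighbors and $B_h$ is the total squared smoothing bias. In particular $k_0=1$ and $B_0=0$.

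\section{Support recovery based on quadratic certificates}\label{sec:proc}

\subsection{Construction of the certificates and the selection rule}
Fix $\alpha,\gamma\in(0,1)$. The procedure has a sitewise step for strong shifts and a pooled step for weak ones.

For the sitewise step, let $K_l=\lceil8\log(2^{l+2}p/\gamma)\rceil$. Site $j$ belongs to $\CM_1$ if, for some $l\ge0$ with $K_l\le L_l$,
\begin{equation}\label{sitewise}
\#\big\{u:\langle Z^O_{uj}(L_l,K_l),Z^E_{uj}(L_l,K_l)\rangle>0\big\}\ge 3K_l/4.
\end{equation}

The pooled step uses a finite nonempty list $\CG$ of tuples $(L,h,b,q)$. Each consists of a window $L\le m$, a bandwidth, a number of pilot blocks and a set size $q\le p$. Let $J\ge2$ be the smallest integer with
\begin{equation}\label{J}
|\CG|\,(J+2)^2\,2^{-J-2}\le\gamma/2,
\end{equation}
so that $J\le C\log(2|\CG|/\gamma)$. Tuples with $L<b\vee J$ are skipped.

For each remaining tuple, the even half supplies a pilot estimate. At site $j$, consider the $b$ smoothed curves $\sum_{j'}w_{jj'}Z^E_{uj'}(L,b)$, $u=1,\dots,b$. Around each of them, take the smallest closed ball containing more than half of the $b$ curves. Let $\widehat\Delta_j$ be the center of the smallest of these balls. This is the metric median of means of \citet{NY} and \citet{HS}. The candidate set $\CC$ consists of the $q$ sites with the largest $\|\widehat\Delta_j\|$. Throughout, ties are broken by index.

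The odd half then evaluates the candidate. Put $g_j=\widehat\Delta_j/\|\widehat\Delta_j\|^2$, with $g_j=0$ if $\widehat\Delta_j=0$. The \emph{certificate} of $\CC$ is
\begin{equation}\label{U}
U=\max_{1\le u<u'\le J}\ \sum_{j\in\CC}\big\{1-\langle g_j,Z^O_{uj}(L,J)\rangle\big\}\big\{1-\langle g_j,Z^O_{u'j}(L,J)\rangle\big\}.
\end{equation}
We will show that $U$ is an upper confidence bound for the number of null sites in $\CC$.

\begin{algorithm}[ht]
\caption{The fQC procedure for support recovery}\label{alg}
\begin{algorithmic}[1]
\STATE Form the reflected differences and split them into $D^O$ and $D^E$.
\STATE Obtain $\CM_1$ from \eqref{sitewise}.
\STATE For each tuple in $\CG$, compute $\CC$ from the even half and $U$ from \eqref{U}.
\STATE Among the tuples with $U\le\alpha q$, choose one maximizing $q-U$, and let $\CM_2$ be its candidate set. If there is none, let $\CM_2=\varnothing$.
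\STATE Output $\CM=\CM_1\cup\CM_2$.
\end{algorithmic}
\end{algorithm}

Given a tolerance $\eta\in(0,\alpha]$ for missed sites, the \emph{default list} takes all combinations of the following:
\begin{itemize}
\item the positive windows $L_l$;
\item a grid of $O(\log(ep))$ bandwidths that includes $0$;
\item the powers of two $b\in[4,4\log(ep)]$;
\item the sizes $q=\lceil(1+\eta/4)^i\rceil\le p$, $i\ge0$.
\end{itemize}
For this list, $J\le C[\log\log(np)+\log\{1/(\eta\gamma)\}]$.

\subsection{An intuitive explanation of the fQC procedure}
Whatever the curves $g_j$ are, a null site has $\langle g_j,\Delta_j\rangle=0$. Therefore
\begin{equation}\label{key}
|\CC\setminus\mA|\le\sum_{j\in\CC}\big(1-\langle g_j,\Delta_j\rangle\big)^2.
\end{equation}
A poor bandwidth or a poor pilot cannot break this inequality. If the pilot is accurate, then $\langle g_j,\Delta_j\rangle\approx1$ on $\CC$, and the right side is a small fraction of $|\CC|$.

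For a window $L\le n_*/2$, each sum in \eqref{U} is an unbiased estimate of the right side of \eqref{key}. Its terms may be very noisy, but they take both signs and their errors cancel. Suppose $\CC$ has $s$ sites with shifts of norm $\rho$. Then the quadratic noise term has order $\sqrt s\,\sigma^2/(n_*\rho^2)$, which is small compared with $s$ as soon as $n_*\rho^2/\sigma^2\gg s^{-1/2}$. The mirror rule has no such cancellation. It charges one false discovery for every negative statistic, and for weak shifts nearly half of the statistics are negative even inside the support.

\subsection{Theoretical property}
\begin{theorem}\label{thm:valid}
Suppose Assumption \ref{as:iid} holds.

(a) For all $n$, $p$, $\tau^*$, all baselines and shifts, and every list $\CG$, Algorithm \ref{alg} satisfies
\[
\Pr(\FDP>\alpha)\le\gamma,\qquad\text{and hence}\qquad \FDR\le\alpha+\gamma.
\]

(b) Suppose Assumption \ref{as:mom} also holds, and put $\Lambda=\log\{np/(\gamma n_*)\}$. There is an absolute constant $C$ such that, if $n_*\ge C\Lambda$, then with probability at least $1-\gamma$,
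\[
\CM\supseteq\{j:n_*\|\Delta_j\|^2>Cv^2\Lambda\}.
\]
\end{theorem}

Running the algorithm with $(\alpha/2,\alpha/2)$ in place of $(\alpha,\gamma)$ gives $\FDR\le\alpha$ exactly. Part (a) includes the case $\Delta=0$, so no preliminary global test is needed.

\begin{coro}\label{cor:slz}
Suppose Assumptions \ref{as:iid} and \ref{as:mom} hold with $v=O(1)$. Let $\tau^*/n\to\theta_0\in(0,1)$, $p\to\infty$ and $\log p=o(n)$, and take $\gamma\to0$ with $\gamma\ge1/p$. If the sets $\beta$ satisfy $\min_{j\in\beta}n\|\Delta_j\|^2/\log p\to\infty$, then
\[
\Pr(\FDP\le\alpha\ \text{ and }\ \CM\supseteq\beta)\to1.
\]
\end{coro}

SLZ define their identifiable set through the standardized projections of $\Delta_j$ on the leading eigenfunctions. Their score variances are bounded below, so these projections have norm at most a constant times $\|\Delta_j\|$. Their set is therefore an admissible $\beta$, and Corollary \ref{cor:slz} gives for fQC the conclusions of their Theorem 4.1 and Corollary 4.1. The next result concerns shifts far below that level.

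\begin{theorem}\label{thm:power}
Suppose Assumptions \ref{as:iid} and \ref{as:mom} hold, and let $\eta\in(0,\alpha]$. Suppose at least $s\ge1$ sites have $\|\Delta_j\|\ge\rho>0$, and that $\CG$ contains a tuple with $B_h\le\eta s\rho^2/64$ and
\begin{equation}\label{tuple}
\max(n_*/6,\,b,\,J)\le L\le n_*/2,\qquad b\ge4\vee\log(p/s),\qquad (1-\eta/2)s\le q\le\lceil(1-\eta/4)s\rceil.
\end{equation}
Then
\begin{equation}\label{powerbound}
\Pr\big\{|\CM\cap\mA|<(1-\eta)s\big\}\le\frac\gamma2+\frac{C\sigma^2}{\eta\,n_*\rho^2}\Big(\frac b{k_h}+\frac{J^2}{\sqrt s}\Big).
\end{equation}
If $n_*\ge24\log(ep/s)\vee6J$, then for every $h$ in its grid the default list contains a tuple satisfying \eqref{tuple} with $b\le4\log(ep/s)$.
\end{theorem}

The bias condition is an average over sites, so the shift may jump at the edge of a cluster and may vary in size and direction. The theorem also allows further nonzero shifts smaller than $\rho$. Taking $s=|\mA|$ gives $\TDP\ge1-\eta$. If the bias condition fails, Theorem \ref{thm:valid} still holds.

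\begin{remark}
The FDP of a union of two sets is at most the sum of their FDPs. One can therefore run fQC with $\alpha$ and $\gamma$ tending slowly to zero and add its output to that of fSDA. The union keeps every discovery of fSDA and any asymptotic FDP bound that fSDA has, and it gains \eqref{powerbound}.
\end{remark}

\begin{remark}
Our power results concern rates. The constants are not optimized, and we make no claim of higher power for short records. At $\gamma=0.1$, condition \eqref{J} gives $J=10$ for one tuple and $J=26$ for $10^4$ tuples. Like SLZ, and unlike \citet{BD}, we assume independence over time and a common change-point.
\end{remark}

\section{Limits of support recovery}\label{sec:lower}
The negative results are proved in the following \emph{Gaussian submodel}. For a unit curve $\psi$, all $\mu_j$ and $\Delta_j$ are multiples of $\psi$, and $\varepsilon_{ij}=\sigma G_{ij}\psi$ with independent standard normal $G_{ij}$. These errors are separable and spatially independent, and their noise level is $\sigma$. Call a procedure \emph{$\alpha$-valid} if its FDR is at most $\alpha$ for all baselines and shifts in this submodel. It may be randomized and may know $\sigma$, $\psi$ and $\tau^*$.

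\subsection{The minimax rate}
\begin{theorem}\label{thm:fourth}
At every parameter of the Gaussian submodel, every $\alpha$-valid procedure satisfies
\[
\Pr(\CM\neq\varnothing)\le\alpha+7\Big\{\sum_{j=1}^p\big(n_*\|\Delta_j\|^2/\sigma^2\big)^2\Big\}^{1/5}.
\]
\end{theorem}

The bound holds for each shift separately, so it applies even to a procedure designed for the true cluster. For $s$ equal shifts it rules out recovery when $n_*\rho^2/\sigma^2\ll s^{-1/2}$. The mere presence of a cube-shaped cluster can be detected at the level $s^{-1}\log(ep/s)$ \citep{ACD}. Between these levels the change is detectable, but its sites cannot be listed with FDR control.

For the minimax statement, let the sites form the lattice $\{1,\dots,p^{1/d}\}^d$. For an integer $0\le h<p^{1/d}$, let the weights be uniform over the sites within sup-norm distance $h$, so that $k_h=(h+1)^d$. Define
\[
\Theta(s,h,\rho)=\Big\{\Delta:\ s/2\le|\mA|\le s,\ \ \min_{j\in\mA}\|\Delta_j\|\ge\rho,\ \ B_h\le\eta|\mA|\rho^2/64\Big\}
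\]
and
\[
\mathfrak r(s,h)=\frac{\log(ep/s)}{k_h}+\frac1{\sqrt s}.
\]

\begin{theorem}\label{thm:minimax}
Fix $d\ge1$, $\alpha,\delta\in(0,1)$ and $\eta\in(0,\alpha/2]$. There are constants $c$ and $C$, depending only on these, such that the following hold whenever $Ck_h\le s\le cp$.

(a) Suppose $n_*\ge C\log(ep/s)$ and $n_*\rho^2\ge C\sigma^2\mathfrak r(s,h)$. Then Algorithm \ref{alg} can be tuned, using $(n_*,s,h)$, so that $\FDR\le\alpha$ under Assumption \ref{as:iid} alone, and
\[
\Pr(\TDP\ge1-\eta)\ge1-\delta
\]
for every $\Delta\in\Theta(s,h,\rho)$ and every error law with noise level at most $\sigma$.

(b) Suppose $n_*\rho^2\le c\sigma^2\mathfrak r(s,h)$. Then every $\alpha$-valid procedure has $\E(\TDP)\le\alpha+\delta$ at some parameter of the Gaussian submodel with $\Delta\in\Theta(s,h,\rho)$.
\end{theorem}

The first term of $\mathfrak r$ is the cost of finding the clusters. For $h=0$ it is the familiar rate for unstructured multiple testing \citep{AC}. The second term is the cost of verifying that the clusters contain few null sites. By Theorem \ref{thm:power}, the default list achieves the same rate for every $h$ in its grid without knowing $(n_*,s,h)$, apart from the factor $J^2$ in the second term. We do not know whether some loss of this kind is necessary.

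\subsection{Comparison with fSDA and sitewise rules}
The fSDA statistic is $W_j=\sum_{r=1}^R\hat\eta^O_{\hat\tau,r}(\s_j)\,\tilde\eta^E_{\hat\tau,r}(\s_j)$. The first factor is the CUSUM at $\hat\tau$ of the odd-indexed curves at site $j$, projected on the $r$th estimated eigenfunction and studentized by successive differences. The second is a kernel average of the same quantities for the even-indexed curves. Almost surely, the rejection set is either empty or of the form $\{j:W_j\ge t\}$ for some $t>0$ with
\begin{equation}\label{mirror}
1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}.
\end{equation}

\begin{theorem}\label{thm:fail}
In the Gaussian submodel, fix $\alpha\in(0,1)$ and let $s=|\mA|$. Suppose that $s/\log n\to\infty$ and $\max_jn_*\|\Delta_j\|^2/\sigma^2\to0$. Then $\TDP\to0$ in probability for each of the following procedures.

(a) fSDA, with any estimator $\hat\tau$ and a bandwidth chosen in any way from a deterministic set of $e^{o(s)}$ values.

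(b) The Benjamini--Hochberg or Benjamini--Yekutieli rule, applied to valid $p$-values that are each computed from the data at their own site.
\end{theorem}

As an example, take $n=p$ and $\tau^*=\lfloor n/2\rfloor$. Let the shift be constant on a cube of $s\asymp p^{1/2}$ sites, with $n\rho^2/\sigma^2=p^{-1/5}$. The procedures in Theorem \ref{thm:fail} have $\TDP\to0$. Now run fQC with the default list, dyadic bandwidths and $\eta=\gamma=1/\log p$. By Lemma \ref{lem:cubes}, the bias condition holds for some $h$ with $k_h\asymp\eta^ds$. The right side of \eqref{powerbound} then tends to zero, so $\TDP\to1$ in probability.

\appendix

\section{Main Lemmas}
The first lemma describes the block means \eqref{blocks}.

\begin{lemma}\label{lem:blocks}
Suppose Assumption \ref{as:iid} holds. The halves $D^O$ and $D^E$ are independent, and the following hold in each half for $K\le L\le m$.

(a) $Z_u(L,K)=c_u\Delta+e_u$, where $e_1,\dots,e_K$ are i.i.d.\ and symmetric, and the constants $c_1,\dots,c_K$ take at most two values.

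(b) If $L\le n_*/2$, then all $c_u=1$. If $n_*\ge2$, there is an $l$ with $n_*/6\le L_l\le n_*/2$ and $2^l\le2n/n_*$.

(c) Under Assumption \ref{as:mom}, $e_u$ has mean zero, and its covariance operator is that of $\varepsilon_1$ multiplied by $2/N\le4K/L$.
\end{lemma}

The second lemma calibrates the certificate. It requires no moments and does not depend on the dimension.

\begin{lemma}\label{lem:cert}
Let $x_1,\dots,x_J$, $J\ge2$, be independent symmetric random vectors in $\mathbb R^q$. Let $y_1,\dots,y_J$ be fixed vectors taking at most two values. Then
\[
\Pr\Big\{\max_{u<u'}\langle y_u-x_u,\,y_{u'}-x_{u'}\rangle<\min_u\|y_u\|^2\Big\}\le(J+2)^2\,2^{-J-2}.
\]
\end{lemma}

The next two lemmas control the stochastic error and the bias of the pilot.

\begin{lemma}\label{lem:pilot}
Suppose Assumptions \ref{as:iid} and \ref{as:mom} hold, $b\le L\le n_*/2$, and $b\ge4\vee\log(p/s)$. Then
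\[
\E\max_{|S|\le s}\sum_{j\in S}\|\widehat\Delta_j-\widetilde\Delta_j\|^2\le\frac{288e^2\,s\,b\,\sigma^2}{Lk_h}.
\]
\end{lemma}

\begin{lemma}\label{lem:cubes}
On the lattice of Section \ref{sec:lower}, let $\mA$ be a union of disjoint cubes of integer side $u\ge1\vee(2^{d+7}dh/\eta)$, and let $\Delta_j=\rho\psi$ on $\mA$. Then $B_h\le\eta|\mA|\rho^2/64$.
\end{lemma}

The last lemma gives the cost of finding the clusters.

\begin{lemma}\label{lem:search}
In the Gaussian submodel, take $g$ groups of $H\ge2$ cells each, where the $gH$ cells are disjoint sets of $\ell$ sites. Choose one cell uniformly from each group, independently. Set $\Delta_j=\rho\psi$ on the chosen cells and $\Delta_j=0$ elsewhere, and let the mean on the longer segment be zero. Put $\nu^2=\ell n_*\rho^2/\sigma^2$. Then, for every $\alpha$-valid procedure and every $T>1$, the power averaged over this choice satisfies
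\[
\E(\TDP)\le\frac{\alpha T}{T-1}+\Big(\frac{Te^{2\nu^2}}{H-1}\Big)^{1/2}.
\]
\end{lemma}

\section{Technical Details}

\subsection{Proof of Theorem \ref{thm:valid}}
(a) Fix $j\notin\mA$ and $l$. By Lemma \ref{lem:blocks}(a), the $K_l$ inner products in \eqref{sitewise} are independent and symmetric. Each is positive with probability at most $1/2$. By Lemma \ref{lem:hoeff}, the event \eqref{sitewise} has probability at most $e^{-K_l/8}\le\gamma/(2^{l+2}p)$. Summing over $j$ and $l$ gives $\Pr(\CM_1\not\subseteq\mA)\le\gamma/2$.

Next fix a tuple and condition on $D^E$. This fixes $\CC$ and the $g_j$, and leaves the law of $D^O$ unchanged. Write $Z_u^O(L,J)=c_u\Delta+e_u$ and set
\begin{equation}\label{xy}
y_u=\big(1-c_u\langle g_j,\Delta_j\rangle\big)_{j\in\CC},\qquad x_u=\big(\langle g_j,e_{uj}\rangle\big)_{j\in\CC}.
\end{equation}
Then $U=\max_{u<u'}\langle y_u-x_u,y_{u'}-x_{u'}\rangle$. The $x_u$ are independent and symmetric, and the $y_u$ take at most two values. Every coordinate of $y_u$ at a null site equals one, so $\|y_u\|^2\ge|\CC\setminus\mA|$. Lemma \ref{lem:cert}, a union bound and \eqref{J} give
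\begin{equation}\label{cover}
\Pr\big(|\CC\setminus\mA|\le U\text{ for every tuple}\big)\ge1-\gamma/2.
\end{equation}
If this event holds and $\CM_1\subseteq\mA$, then $|\CM\setminus\mA|=|\CM_2\setminus\mA|\le\alpha|\CM_2|\le\alpha|\CM|$. This proves the FDP bound. The FDR bound follows because $\FDP\le1$.

(b) Take $l$ from Lemma \ref{lem:blocks}(b), and write $L=L_l$ and $K=K_l$. Since $\Lambda\ge\log2$ and $2^l\le2n/n_*$, we have $K\le C'\Lambda$ for an absolute constant $C'$. Thus $K\le L$ when $C$ is large.

Let $j$ satisfy $n_*\|\Delta_j\|^2>Cv^2\Lambda$. The $u$th product in \eqref{sitewise} is $\langle\Delta_j+e^O_{uj},\Delta_j+e^E_{uj}\rangle$. It is positive if both errors have norm less than $\|\Delta_j\|/3$. By Markov's inequality and Lemma \ref{lem:blocks}(c), this condition fails with probability at most
\[
\frac{72Kv^2}{L\|\Delta_j\|^2}\le\frac1{32}
\]
when $C$ is large. The blocks are independent, so more than $K/4$ of them fail with probability at most $2^K32^{-K/4}=2^{-K/4}\le e^{-K/8}\le\gamma/p$. A union bound over $j$ completes the proof. \qed

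\subsection{Proof of Corollary \ref{cor:slz}}
Here $n_*\asymp n$ and $\Lambda\le2\log p+O(1)=o(n)$. For large $n$, Theorem \ref{thm:valid}(b) applies and the set in it contains $\beta$. With part (a), the stated probability is at least $1-2\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:power}}
We work with the tuple in the statement. Let $\mathcal E$ be the event that
\[
\max_{|S|\le s}\sum_{j\in S}\|\widehat\Delta_j-\widetilde\Delta_j\|^2\le\eta s\rho^2/64.
\]
It depends only on $D^E$. By Lemma \ref{lem:pilot} and Markov's inequality,
\begin{equation}\label{Ec}
\Pr(\mathcal E^c)\le\frac{Cb\sigma^2}{\eta L\rho^2k_h}.
\end{equation}
On $\mathcal E$, the bias condition yields
\begin{equation}\label{piloterr}
\sum_{j\in S}\|\widehat\Delta_j-\Delta_j\|^2\le\eta s\rho^2/16\qquad\text{whenever }|S|\le s.
\end{equation}

Apply \eqref{piloterr} to $s$ sites with $\|\Delta_j\|\ge\rho$. At most $\eta s/4$ of them have $\|\widehat\Delta_j\|<\rho/2$. Hence at least $\lceil(1-\eta/4)s\rceil\ge q$ sites have $\|\widehat\Delta_j\|\ge\rho/2$, and so $0<\|g_j\|\le2/\rho$ for all $j\in\CC$. Since $L\le n_*/2$, the vectors $y_u$ in \eqref{xy} have a common value $y$. Its coordinates are
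\[
1-\langle g_j,\Delta_j\rangle=\langle g_j,\widehat\Delta_j-\Delta_j\rangle.
\]
As $q\le s$, we may apply \eqref{piloterr} with $S=\CC$, which gives $\|y\|^2\le\eta s/4$.

Now condition on $D^E$ in $\mathcal E$. The $x_u$ are i.i.d.\ with mean zero. By \eqref{sigma} and Lemma \ref{lem:blocks}(c), their covariance matrix $\Gamma$ has operator norm at most $\omega=16J\sigma^2/(L\rho^2)$. For $u\ne u'$, therefore,
\[
\E\langle y,x_u\rangle^2\le\omega\eta s/4,\qquad \E\langle x_u,x_{u'}\rangle^2=\operatorname{tr}(\Gamma^2)\le s\omega^2.
\]
Put $z=J\omega/(\eta\sqrt s)$. By Chebyshev's inequality, the bounds
\begin{equation}\label{noise}
\max_u|\langle y,x_u\rangle|\le\eta s/16,\qquad \max_{u<u'}|\langle x_u,x_{u'}\rangle|\le\eta s/8
\end{equation}
both hold except with conditional probability at most
\begin{equation}\label{noiseprob}
1\wedge\Big(\frac{64J\omega}{\eta s}+\frac{32J^2\omega^2}{\eta^2s}\Big)\le1\wedge(64z+32z^2)\le96z.
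\end{equation}

Under \eqref{noise}, we have $U\le\eta s/4+\eta s/8+\eta s/8=\eta s/2$. Since $q\ge(1-\eta/2)s\ge s/2$ and $\eta\le\alpha$, it follows that $U\le\alpha q$ and $q-U\ge(1-\eta)s$. The tuple chosen in Step 4 of Algorithm \ref{alg} then also has $q-U\ge(1-\eta)s$. On the event in \eqref{cover}, its candidate set contains at least $(1-\eta)s$ sites of $\mA$. Adding the failure probabilities in \eqref{cover}, \eqref{Ec} and \eqref{noiseprob}, and using $L\ge n_*/6$, proves \eqref{powerbound}.

For the default list, take $L$ from Lemma \ref{lem:blocks}(b). Let $b$ be the smallest power of two that is at least $4\vee\log(p/s)$. Then $b\le4\log(ep/s)$, and $b\vee J\le n_*/6\le L$. If $s=1$, take $q=1$. Otherwise take $q=\lceil(1+\eta/4)^i\rceil$ for the largest $i\ge0$ with $(1+\eta/4)^i\le(1-\eta/4)s$. This $q$ satisfies \eqref{tuple}, because $(1-\eta/4)/(1+\eta/4)\ge1-\eta/2$. \qed

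\subsection{Proof of Theorem \ref{thm:fourth}}\label{sec:pf-fourth}
Hold the mean on the longer segment fixed, and vary $\Delta$ through the mean on the shorter segment. If the lengths are equal, either segment may be called the longer one. The likelihood then depends on $\Delta$ only through the standardized averages over the shorter segment. With the appropriate centering and sign, these are independent variables
\begin{equation}\label{seq}
Y_j\sim N(a_j,1),\qquad a_j=\sqrt{n_*}\,\langle\Delta_j,\psi\rangle/\sigma.
\end{equation}
Let $P_a$ be the law of the data and of any auxiliary randomization, and put $\pi=(\sum_ja_j^4)^{1/5}$. If $\pi=0$, then $P_a(\CM\ne\varnothing)=\FDR\le\alpha$. If $\pi\ge1/7$, the claim is trivial. Assume that $0<\pi<1/7$.

Independently over $j$, let $a_j'=a_j/\pi$ with probability $\pi$ and $a_j'=0$ otherwise. Let $\bar P$ be the resulting mixture of the laws $P_{a'}$. The variable $V_j=a_j'-a_j$ satisfies
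\[
\E V_j=0,\qquad \E V_j^2\le a_j^2/\pi,\qquad |V_j|\le|a_j|/\pi\le\pi^{1/4}\le1.
\]
Let $V_j'$ be an independent copy of $V_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
1+\chi^2(\bar P\,\|\,P_a)=\prod_j\E e^{V_jV_j'}\le\prod_j\big(1+a_j^4/\pi^2\big)\le e^{\pi^3}.
\]
The total variation distance between $\bar P$ and $P_a$ is thus at most $\frac12(e^{\pi^3}-1)^{1/2}\le\pi$.

Put $R_j=\exp\{a_jY_j/\pi-a_j^2/(2\pi^2)\}$, and let $\mathcal F=\{\max_jR_j\le e\}$. Under $\bar P$, the posterior probability that $a_j'\ne0$ is at most $\pi R_j/(1-\pi+\pi R_j)$. On $\mathcal F$ this is at most $e\pi$ for every $j$. The posterior mean of the FDP is therefore at least $1-e\pi$ on $\mathcal F\cap\{\CM\ne\varnothing\}$. Since the procedure is valid at every $a'$,
\[
\alpha\ge\bar P(\mathcal F,\ \CM\ne\varnothing)-e\pi\ge P_a(\CM\ne\varnothing)-P_a(\mathcal F^c)-\pi-e\pi.
\]
Finally, $\pi\le1/2$ implies $\log R_j\le a_j(Y_j-a_j)/\pi$. Markov's inequality for fourth moments gives $P_a(\mathcal F^c)\le3\sum_ja_j^4/\pi^4=3\pi$. The claim follows because $4+e<7$. \qed

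\subsection{Proof of Theorem \ref{thm:minimax}}
(a) Run Algorithm \ref{alg} at level $\alpha/2$ with $\gamma=\min(\alpha,\delta)/2$. Then $\FDR\le\alpha$ by Theorem \ref{thm:valid}(a). Use the single window $L=\lfloor n_*/2\rfloor$, the single bandwidth $h$, the single value $b=4\vee\lceil\log(2p/s)\rceil$, and those sizes $q$ of the default list that lie in $[s/4,s]$.

This list has $O(1/\eta)$ elements, so $J$ is bounded in terms of $(\alpha,\delta,\eta)$. For large $C$ we have $b\vee J\le L$. For any $\Delta\in\Theta(s,h,\rho)$, the choice of $q$ at the end of the proof of Theorem \ref{thm:power}, with $|\mA|$ in place of $s$, lies in $[s/4,s]$. That theorem therefore applies with $|\mA|$ in place of $s$. The right side of \eqref{powerbound} is at most $\delta$ when $C$ is large.

(b) Let $u=1\vee\lceil2^{d+7}dh/\eta\rceil$ and $\ell=u^d$. Then $\ell\le C_1k_h$ for some $C_1=C_1(d,\eta)$, and $\ell\le s$ if $C\ge C_1$. Put $g=\lfloor s/\ell\rfloor$, so that $s/2\le g\ell\le s$. The lattice contains at least $2^{-d}p/\ell$ disjoint cubes of side $u$. By Lemma \ref{lem:cubes}, a shift equal to $\rho\psi$ on $g$ of these cubes and zero elsewhere lies in $\Theta(s,h,\rho)$. For small $c$, we can form $g$ groups of $H$ cubes each, with $H-1\ge2^{-d-1}p/s$.

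By hypothesis, at least one of the following holds:
\[
n_*\rho^2/\sigma^2\le2c/\sqrt s,\qquad\text{or}\qquad n_*\rho^2/\sigma^2\le2c\log(ep/s)/k_h.
\]
In the first case, apply Theorem \ref{thm:fourth} to any of the shifts just described. It gives $\E(\TDP)\le\alpha+7(4c^2)^{1/5}$, which is at most $\alpha+\delta$ for small $c$.

In the second case, Lemma \ref{lem:search} applies with $\nu^2\le2cC_1\log(ep/s)$. For small $c$ we have $e^{2\nu^2}\le(ep/s)^{1/2}$, and hence
\[
\frac{e^{2\nu^2}}{H-1}\le2^{d+1}(es/p)^{1/2}\le2^{d+1}(ec)^{1/2}.
\]
Choose $T$ with $\alpha T/(T-1)\le\alpha+\delta/2$, and then choose $c$ small. The average power is at most $\alpha+\delta$, so the same bound holds for at least one of the shifts. \qed

\subsection{Proof of Theorem \ref{thm:fail}}
At a site $j\in\mA$, take any fixed subset of the observations. Compare their law with the law obtained when the mean is constant and equal to its value on the longer segment. The two Gaussian laws differ in at most $n_*$ means, so their total variation distance is at most $\sqrt{n_*}\|\Delta_j\|/\sigma$. This is $o(1)$ uniformly in $j$. By maximal coupling, independently over sites and independently of the other observations, we obtain a constant-mean version that differs from the original at $N_0=o_p(s)$ sites. Fix $\xi>0$. It suffices to show that $\Pr(|\CM|\ge2\xi s)\to0$.

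(a) Apply the coupling to the odd-indexed observations only. All curves are multiples of $\psi$, so $R=1$ and each estimated eigenfunction is $\pm\psi$. For given $(\tau,h)$ we can thus write $W_j=\kappa\,T_j(\tau)\,S_j(\tau,h)$. Here $\kappa$ is a sign common to all sites, $S_j$ depends only on the even-indexed observations, and $T_j$ is the studentized CUSUM of the odd-indexed scalars $\langle X_{ij},\psi\rangle$. Let $W_j^\circ$ be the same statistic for the coupled data. Outside the $N_0$ exceptional sites, $W_j^\circ=W_j$ for all $(\tau,h,\kappa)$.

The statistic $T_j$ is unchanged by adding a constant to its data, and it changes sign when the data do. Fix $(\tau,h,\kappa)$, and condition on the even-indexed observations and on all $|W_j^\circ|$. The signs of the nonzero $W_j^\circ$ are then independent and fair. Choose $\zeta>0$ with $\alpha/(1+\alpha)<1/2-2\zeta$. Consider the event that, for some $r\ge\xi s$, fewer than $(1/2-\zeta)r$ of the $r$ largest nonzero $|W_j^\circ|$ carry a negative sign. By Lemma \ref{lem:hoeff}, its probability is at most $\sum_{r\ge\xi s}e^{-2\zeta^2r}$. There are at most $2ne^{o(s)}=e^{o(s)}$ triples $(\tau,h,\kappa)$. With probability tending to one, the event occurs for none of them.

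Suppose fSDA rejects $Q\ge2\xi s$ sites at a threshold $t$ satisfying \eqref{mirror}. Then
\[
\#\{j:W_j^\circ\ge t\}\ge Q-N_0,\qquad \#\{j:W_j^\circ\le-t\}\le\alpha Q+N_0.
\]
If $N_0\le\zeta\xi s$, then at least $\xi s$ sites have $|W_j^\circ|\ge t$, and the fraction of negative signs among them is at most
\[
\frac{\alpha Q+N_0}{(1+\alpha)Q}<\frac12-\zeta.
\]
This is the event just excluded. Hence $\Pr(|\CM|\ge2\xi s)\to0$.

(b) Apply the coupling to all observations. The coupled $p$-values are independent and valid null $p$-values. If the Benjamini--Hochberg rule rejects $Q\ge2\xi s$ sites and $N_0\le(1-\alpha)\xi s$, then at least $(1+\alpha)Q/2$ coupled $p$-values are at most $\alpha Q/p$. For a fixed $Q$, this count has mean at most $\alpha Q$. By Lemma \ref{lem:hoeff}, the probability of that event is at most $e^{-c_\alpha Q}$ for some $c_\alpha>0$. The sum over $Q\ge2\xi s$ tends to zero. The Benjamini--Yekutieli rule rejects a subset of the same sites. \qed

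\section{Additional lemmas}
We use two classical results. The first follows from Theorem 1 of \citet{Hoeffding}. The second is the case of Vapnik--Chervonenkis dimension one in the lemma of \citet{Sauer} and \citet{Shelah}.

\begin{lemma}\label{lem:hoeff}
Let $S$ be a sum of $K$ independent Bernoulli variables. Then $\Pr(S\ge\E S+Kx)\le e^{-2Kx^2}$ for $x>0$. If $\E S\le\lambda<t$, then $\Pr(S\ge t)\le\exp\{t-\lambda-t\log(t/\lambda)\}$.
\end{lemma}

\begin{lemma}\label{lem:sauer}
Let $F\subseteq\{-1,1\}^r$. Suppose that for every pair of coordinates, at least one of the four sign patterns is not the restriction of any member of $F$. Then $|F|\le r+1$.
\end{lemma}

\section{Proofs for the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
For $i\le n/2$ we have $D_i=\Delta\,\bI(i\le n_*)+\varepsilon_{n+1-i}-\varepsilon_i$. The pairs $\{i,n+1-i\}$ are disjoint, so the noise terms are i.i.d. They are symmetric because the two errors in a pair are exchangeable. Different blocks and different halves use different pairs. This proves the independence and symmetry claims. It also proves (c), since $N\ge L/(2K)$.

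In each half, the differences that carry the shift form an initial segment. Suppose that $iK+r$ of the first $NK$ differences carry it, where $0\le r<K$. Then $c_u=(i+1)/N$ for $u\le r$ and $c_u=i/N$ for $u>r$. This completes (a).

The initial segment has length at least $m_*=\lfloor n_*/2\rfloor$, which gives the first claim in (b). Note that $m_*\le m$, and let $l$ be the smallest index with $L_l\le m_*$. If $l=0$, then $L_l=m_*$. Otherwise $L_l=\lfloor L_{l-1}/2\rfloor\ge m_*/2$. For $n_*\ge2$ we have $m_*\ge n_*/3$. Hence $L_l\ge n_*/6$ and $2^l\le m/L_l\le2n/n_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Let $\kappa_1,\dots,\kappa_J$ be independent fair signs, independent of the $x_u$. Then $(\kappa_ux_u)_u$ has the same law as $(x_u)_u$. It suffices to fix the $x_u$ and bound the probability over the signs.

Partition $\{1,\dots,J\}$ into two classes $I_1$ and $I_2$, one possibly empty, on each of which $y_u$ is constant. For a class $I$ with common value $y$, let $F_I$ be the set of sign vectors on $I$ such that
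\[
\langle y-\kappa_ux_u,\,y-\kappa_{u'}x_{u'}\rangle<\|y\|^2\qquad\text{for all distinct }u,u'\in I.
\]
For a given pair $u\ne u'$, the average of the left side over the four values of $(\kappa_u,\kappa_{u'})$ is exactly $\|y\|^2$. At least one of the four patterns therefore violates the inequality, and no member of $F_I$ has that pattern. Lemma \ref{lem:sauer} gives $|F_I|\le|I|+1$. This bound is trivially true when $|I|\le1$.

The event in the lemma forces $\kappa\in F_{I_1}\times F_{I_2}$. Its probability is thus at most
\[
(|I_1|+1)(|I_2|+1)\,2^{-J}\le(J+2)^2\,2^{-J-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Fix $j$. By Lemma \ref{lem:blocks} and \eqref{sigma}, the $b$ smoothed curves are independent, and each has mean squared distance at most $v_0=4b\sigma^2/(Lk_h)$ from $\widetilde\Delta_j$. We may assume $v_0>0$.

Suppose more than half of the curves lie within distance $t$ of $\widetilde\Delta_j$. A ball of radius $2t$ around any one of those curves contains all of them. The ball selected around $\widehat\Delta_j$ therefore has radius at most $2t$. It contains one of those curves, because two majorities intersect. Thus $\|\widehat\Delta_j-\widetilde\Delta_j\|\le3t$.

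Write $Q_j=\|\widehat\Delta_j-\widetilde\Delta_j\|^2$ and $x_0=36e^2v_0$. Markov's inequality and a union bound over subsets of blocks give, for $x\ge x_0$,
\[
\Pr(Q_j>x)\le2^b(9v_0/x)^{b/2}=e^{-b}(x_0/x)^{b/2}.
\]
Integrating and using $b\ge4$, we get $\E(Q_j-x_0)_+\le e^{-b}x_0$. For $|S|\le s$,
\[
\sum_{j\in S}Q_j\le sx_0+\sum_{j=1}^p(Q_j-x_0)_+.
\]
Since $pe^{-b}\le s$, the right side has mean at most $2sx_0$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cubes}]
We have $\|\widetilde\Delta_j-\Delta_j\|\le\rho$ at every site. The difference is zero unless the neighborhood of $j$ meets one of the cubes without being contained in it. Since $u\ge2h$, the number of such sites for a given cube is at most
\[
(u+2h)^d-(u-2h)^d\le4dh(2u)^{d-1}\le\eta u^d/64.
\]
Summing over the cubes proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
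Use the reduction \eqref{seq}. For a cell $z$, let $I_z$ indicate that it was chosen, and put $S_z=\ell^{-1/2}\sum_{j\in z}Y_j$. Given the choice, the $S_z$ are independent $N(\nu I_z,1)$ variables. Let $R_z=\exp(\nu S_z-\nu^2/2)$. The posterior probability of $I_z=1$ is $\omega_z=R_z/\sum_{z'}R_{z'}$, where the sum runs over the group of $z$.

Let $z^*$ be the chosen cell of a group. Given $z^*$, we have $\E R_{z^*}=e^{\nu^2}$, and $\E R_z^{-1}=e^{\nu^2}$ for the other cells of the group. By independence and the inequality between arithmetic and harmonic means, with sums taken over this group,
\[
\E\sum_z\omega_z^2=\E\,\omega_{z^*}\le\E\Big\{R_{z^*}\,\frac{\sum_{z\ne z^*}R_z^{-1}}{(H-1)^2}\Big\}=\frac{e^{2\nu^2}}{H-1}.
\]

On the event $\{|\CM|\ge Tg\ell\}$ we have $\FDP\ge1-1/T$, so this event has probability at most $\alpha T/(T-1)$. Let $f_z\in[0,1]$ be the fraction of cell $z$ that lies in $\CM$. With sums now over all cells, $\TDP=g^{-1}\sum_zf_zI_z$, and $\sum_zf_z^2\le Tg$ on the complementary event. Conditioning on the data and applying the Cauchy--Schwarz inequality gives
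\[
\E\big\{\TDP\cdot\bI(|\CM|<Tg\ell)\big\}\le\frac{(Tg)^{1/2}}g\Big(\E\sum_z\omega_z^2\Big)^{1/2}\le\Big(\frac{Te^{2\nu^2}}{H-1}\Big)^{1/2}.
\]
Adding the two contributions completes the proof.
\end{proof}

\end{document}
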